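# A Short Proof of the Approximation Scheme for Constrained Optimization in Graphical Models with Bounded Separators

Claude

*Autonomous unpublished manuscript*

## Abstract

The constrained most probable explanation (CMPE) problem asks for an assignment of maximum weight in one graphical model whose weight in a second model is at most $q$. Rouhani, Rahman and Gogate obtained a fully polynomial time approximation scheme (FPTAS) for the case in which deleting a bounded number of variables leaves components of bounded size. They reduce this case to the multiple choice knapsack problem and cite algorithms for the latter. We give a self-contained proof whose core is one short induction, adapting Sahni's interval partitioning. It needs no knapsack encoding, no estimate of the optimum and no rounding of the input. For log-potentials of any sign, the error is at most $\epsilon$ times the gap between the best and the worst feasible weight. This gives the factor $1-\epsilon$ when feasible weights are nonnegative. The original statement leaves its sign condition implicit, and we show that one is necessary unless P = NP.

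## 1 Introduction

We study the following problem. Two log-linear models share a set of discrete variables. The first gives each assignment a *weight*, the second gives it a *cost*, and we want a heaviest assignment of cost at most $q$. Rouhani, Rahman and Gogate [15] named this problem CMPE and showed that it captures several estimation and explanation queries. Upper bounds on its optimum were developed in [14].

The main guarantee of [15] concerns models with a small *$k$-separator*, a set $\mathbf S$ of variables whose deletion leaves components of at most $k$ variables. It appears in their Section 4.3, and formally as Proposition 3 and Corollaries 1 and 2 of their supplement. An $\alpha$-approximation for the multiple choice knapsack problem (MCKP) yields one for CMPE. Hence, for bounded $k$ and $|\mathbf S|$, CMPE has a polynomial time $4/5$-approximation and an FPTAS. The transfer from MCKP is short. The work of approximating is left to the algorithms of Gens and Levner [7] and of Bansal and Venkaiah [2].¹

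We prove all three statements from first principles, with their sign conditions made explicit. Our algorithm starts from a cheapest assignment and tries changing one component at a time. After each component, it divides the range of the feasible weights just found into equal parts and keeps a cheapest assignment in each part. Every assignment kept is complete and feasible, so this range lies between the worst and the best feasible weight. That observation bounds the error.

Earlier schemes for knapsack problems control the error in one of three ways.

- *Scaling* [9, 11] estimates the optimum, rounds the profits accordingly, and solves the rounded instance by an exact dynamic program. Pruhs and Woeginger [13] replace the estimate by a sequence of auxiliary instances. The first FPTAS for MCKP is in [4].
- *Geometric trimming* [18] groups nonnegative values by their logarithms. It has also been used for MAP inference [5]. In its usual analysis, the length of the lists depends on the magnitudes of the numbers.
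- *Interval partitioning*, due to Sahni [16], divides the range from zero to the best current profit into equal intervals and keeps one partial solution in each.

Sahni's method is the closest to ours, and our rule for thinning a list is his with the left endpoint moved. Taking the cheapest item of each bin as a baseline is also standard [10]. Measuring error against the gap between the best and worst solutions is known as differential approximation [1, 6]. The recent simplifications of Vaughn [17] concern exact pseudo-polynomial algorithms for MCKP.

Our contribution is the shorter argument that results from applying these ideas to complete assignments. The route through MCKP must encode the instance, normalize its signed costs, prove a knapsack scheme correct and transfer the ratio back. Here these steps are replaced by the induction in Proposition 1 and a loop over $\mathbf S$. The induction does not use the signs of the potentials, and the running time matches the one obtained from [2].

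## 2 Preliminaries and Notation

Let $\mathbf X$ be a set of $n$ variables, each taking at most $d\ge 2$ values. Models $\mathcal M_1$ and $\mathcal M_2$ are given by collections $\mathbf f_1$ and $\mathbf f_2$ of *log-potentials*. A log-potential is a real-valued table over a subset of $\mathbf X$, called its *scope*. The weight and the cost of an assignment $\mathbf x$ are

$$F(\mathbf x)=\sum_{f\in\mathbf f_1}f(\mathbf x),\qquad C(\mathbf x)=\sum_{g\in\mathbf f_2}g(\mathbf x).$$

CMPE is the problem

$$\max_{\mathbf x}F(\mathbf x)\quad\text{s.t.}\quad C(\mathbf x)\le q. \tag{1}$$

An assignment is *feasible* if it satisfies the constraint. We write $\mathrm{OPT}$ and $\mathrm{WORST}$ for the largest and smallest feasible weights. As in the analysis of [15], approximation factors refer to weights, not to probabilities.

Running times count arithmetic operations, comparisons, floors and table accesses, after the input has been read and potentials of one model with equal scopes have been summed. Every weight or cost that we store is a sum of input entries. For rational inputs, the bit complexity is therefore larger by only a polynomial factor.

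### 2.1 The Multiple Choice Knapsack Problem

An MCKP instance consists of a capacity and several bins of items, each item having a profit and a cost. One must choose exactly one item per bin, maximizing the total profit while keeping the total cost within the capacity. We need this definition only for Proposition 3. The FPTAS does not use it.

## 3 Applications of CMPE

Two applications from [15] show why it is useful to allow arbitrary signs.

**Nearest assignments.** To minimize $|q-F(\mathbf x)|$, one solves two instances of (1), with data $(F,F,q)$ and $(-F,-F,-q)$. A nearest assignment is optimal for one of them. Applying Proposition 2 below to both and keeping the closer answer gives a distance within $\epsilon(\max F-\min F)$ of the minimum. This takes polynomial time when $k$ and $|\mathbf S|$ are bounded.

**Decision preserving assignments.** Here the constraint says that a chosen decision has at least the weight of its alternative. The cost is thus a difference of two weights and may have either sign. None of our results restricts the sign of the cost.

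## 4 Our Approach

### 4.1 CMPE with Multiple Connected Components

Suppose first that the variables form $c\ge1$ independent *blocks*, each with at most $D$ joint values. That is,

$$F(\mathbf x)=F_0+\sum_{i=1}^cF_i(\mathbf x_i),\qquad C(\mathbf x)=C_0+\sum_{i=1}^cC_i(\mathbf x_i), \tag{2}$$

where $\mathbf x_i$ is the value of block $i$ and $F_0,C_0$ are constants.

---

**Algorithm 1** SWEEP

**Input:** The tables in (2), a number $q$ and an integer $r\ge1$

**Output:** A feasible assignment, or "infeasible"

1. Choose $\mathbf z$ so that $\mathbf z_i$ minimizes $C_i$ for every $i$. If $C(\mathbf z)>q$, **return** "infeasible".
2. Set $L_0=\{\mathbf z\}$.
3. **For** $i=1,\dots,c$:
   - (a) Let $K_i$ contain all feasible assignments obtained from a member of $L_{i-1}$ by giving block $i$ any value.
   - (b) Cut the interval between the smallest and largest weights in $K_i$ into $r$ equal parts (one part if these weights coincide). Let $L_i$ contain one cheapest member of $K_i$ from each occupied part.
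4. **Return** a heaviest member of $L_c$.

---

**Proposition 1.** *Suppose that (2) holds. If the instance is infeasible, SWEEP reports this. Otherwise it returns a feasible assignment of weight at least*

$$\mathrm{OPT}-\frac cr\,(\mathrm{OPT}-\mathrm{WORST}).$$

*It uses $O(n+crD)$ operations.*

*Proof.* The assignment $\mathbf z$ has minimum cost, so line 1 decides feasibility. Assume that the instance is feasible. All members of $K_i$ are feasible, so every part in line 3(b) has length at most $\delta=(\mathrm{OPT}-\mathrm{WORST})/r$.

Let $\mathbf x^*$ be optimal. Let $\mathbf u^i$ agree with $\mathbf x^*$ on blocks $1,\dots,i$ and with $\mathbf z$ on the rest. By the choice of $\mathbf z$, we have $C(\mathbf u^i)\le C(\mathbf x^*)\le q$. We show by induction that $L_i$ contains an assignment $\mathbf y^i$ with

$$C(\mathbf y^i)\le C(\mathbf u^i)\qquad\text{and}\qquad F(\mathbf y^i)\ge F(\mathbf u^i)-i\delta. \tag{3}$$

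For $i=0$, take $\mathbf y^0=\mathbf z=\mathbf u^0$. For $i\ge1$, both $\mathbf y^{i-1}$ and $\mathbf u^{i-1}$ still have the value $\mathbf z_i$ on block $i$. Change it to $\mathbf x_i^*$ in both, obtaining $\mathbf y$ and $\mathbf u^i$. By (2), the two costs change by the same amount, and so do the two weights. Hence

$$C(\mathbf y)\le C(\mathbf u^i)\le q\qquad\text{and}\qquad F(\mathbf y)\ge F(\mathbf u^i)-(i-1)\delta.$$

In particular, $\mathbf y\in K_i$. The member of $L_i$ kept from the part containing $F(\mathbf y)$ costs no more than $\mathbf y$ and weighs at least $F(\mathbf y)-\delta$, so it satisfies (3). Since $\mathbf u^c=\mathbf x^*$, the case $i=c$ is the claimed bound.

For the running time, store each assignment as its weight, its cost, its value on the current block and a pointer to its parent. Each round examines at most $rD$ candidates. Evaluating a candidate by (2) and locating its part take $O(1)$ operations. The output is recovered from the pointers in $O(n)$ operations. $\square$

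### 4.2 Conditioning on a $k$-separator

**Definition 4.1.** The *combined primal graph* $G$ has the variables as vertices, with two variables adjacent when they share a scope in either model. A set $\mathbf S\subsetneq\mathbf X$ is a *$k$-separator* [3] if every component of $G-\mathbf S$ has at most $k$ vertices.

Take the $c$ components of $G-\mathbf S$ as blocks. A scope is a clique of $G$, so it meets at most one block. Let $F_i$ be the sum of the potentials of $\mathcal M_1$ whose scopes meet block $i$, and let $F_0$ be the sum of the remaining ones. Define $C_i$ and $C_0$ in the same way from $\mathcal M_2$. For each fixed assignment $\mathbf s$ of $\mathbf S$, these functions satisfy (2) with $D=d^k$.

---

**Algorithm 2** SWEEP-CMPE

**Input:** $\mathcal M_1$, $\mathcal M_2$, $q$, a $k$-separator $\mathbf S$ and $0<\epsilon\le1$

**Output:** A feasible assignment, or "infeasible"

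1. Tabulate $F_0,\dots,F_c$ and $C_0,\dots,C_c$.
2. For each assignment $\mathbf s$ of $\mathbf S$, run SWEEP with $\mathbf S$ fixed to $\mathbf s$ and $r=\lceil c/\epsilon\rceil$.
3. **Return** a heaviest assignment found, or "infeasible" if there is none.

---

### 4.3 Approximation Guarantees and Computational Complexity

Each model has at most $c\,2^{|\mathbf S|+k}$ distinct scopes, and each potential is added to one table with at most $d^{|\mathbf S|+k}$ entries. Thus the tabulation in line 1 takes $O(c\,(2d)^{|\mathbf S|+k})$ table accesses.

**Proposition 2.** *(Main result) Let the log-potentials have arbitrary signs. SWEEP-CMPE decides feasibility. On a feasible instance, let $\mathbf x^*$ be optimal, and let $W\ge\mathrm{WORST}$ be the smallest weight of a feasible assignment that agrees with $\mathbf x^*$ on $\mathbf S$. Then the output $\mathbf x$ is feasible and*

$$F(\mathbf x)\ \ge\ \mathrm{OPT}-\epsilon\,(\mathrm{OPT}-W)\ =\ (1-\epsilon)\,\mathrm{OPT}+\epsilon W.$$

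*After tabulation, the algorithm uses $O\big((n+c^2d^k/\epsilon)\,d^{|\mathbf S|}\big)$ operations.*

*Proof.* The instance is feasible exactly when one of the conditioned instances is. In the run where $\mathbf s$ agrees with $\mathbf x^*$, the best and worst feasible weights are $\mathrm{OPT}$ and $W$. Apply Proposition 1 to this run, noting that $c/r\le\epsilon$. There are at most $d^{|\mathbf S|}$ runs, and $r\le 2c/\epsilon$. $\square$

**Corollary 1.** *Fix $k$ and $\sigma$. CMPE has an FPTAS on instances whose combined primal graph has a $k$-separator of size at most $\sigma$ and whose feasible weights are nonnegative. Its operation count is polynomial in $n$, $d$ and $1/\epsilon$.*

*Proof.* If no separator is supplied, find one by testing the $O(n^\sigma)$ sets of size at most $\sigma$. Then apply Proposition 2, in which $W\ge0$ and $c\le n$. $\square$

**Corollary 2.** *Under the same assumptions, CMPE has a polynomial time algorithm with approximation factor $4/5$.*

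*Proof.* Take $\epsilon=1/5$. $\square$

For a given separator, both corollaries need only $W\ge0$. This holds, for example, when the log-potentials of $\mathcal M_1$ are nonnegative. The scheme of [2] takes time $O(Nc/\epsilon)$ on $N$ items in $c$ bins. With $N=cd^k$, this equals our term $c^2d^k/\epsilon$.

It remains to recover the statement of [15] about an arbitrary MCKP algorithm. The results above do not depend on it, and its proof is essentially theirs. For each $\mathbf s$, let $P_{\mathbf s}$ be the MCKP instance with capacity $q-C_0(\mathbf s)$ and one bin per block. Bin $i$ holds an item of profit $F_i(\mathbf s,\mathbf a)$ and cost $C_i(\mathbf s,\mathbf a)$ for each value $\mathbf a$ of block $i$.

**Proposition 3.** *Let $0\le\alpha\le1$. Suppose that on every feasible $P_{\mathbf s}$, an algorithm $A$ finds in time $O(t)$ a feasible selection with at least $\alpha$ times the optimal profit. Suppose also that $F_0(\mathbf s^*)\ge0$, where $\mathbf s^*$ is the restriction to $\mathbf S$ of some optimal assignment. Then running $A$ on every feasible $P_{\mathbf s}$ and keeping a heaviest resulting assignment gives weight at least $\alpha\,\mathrm{OPT}$. For fixed $d$, the time is $O((n+c\exp(k)+t)\exp(|\mathbf S|))$, where $\exp(j)$ denotes $2^{O(j)}$.*

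*Proof.* By (2), the feasible selections of $P_{\mathbf s}$ are the feasible extensions $\mathbf x$ of $\mathbf s$, with profit $F(\mathbf x)-F_0(\mathbf s)$. The run on $\mathbf s^*$ therefore gives weight at least

$$F_0(\mathbf s^*)+\alpha\big(\mathrm{OPT}-F_0(\mathbf s^*)\big)\ \ge\ \alpha\,\mathrm{OPT}.$$

Each of the at most $d^{|\mathbf S|}$ runs takes time $O(n+cd^k+t)$, including the feasibility test in line 1 of SWEEP. Tabulation takes time $c\exp(k)\exp(|\mathbf S|)$. $\square$

### 4.4 Why a Sign Condition Is Needed

No sign condition is stated in [15], but its proof uses $F_0(\mathbf s)\ge\alpha F_0(\mathbf s)$, and the usual MCKP guarantees assume nonnegative profits. Nonnegative profits and $F_0(\mathbf s^*)\ge0$ together imply $W\ge0$, so Proposition 2 covers that setting in full.

Without its sign condition, Proposition 3 is false. Take $F_0=-1$ and one block with two feasible values, of profits $1$ and $2$. A $1/2$-approximation may select the first, giving weight $0$, whereas $\mathrm{OPT}=1$. The sign condition cannot be dropped from the corollaries either.

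**Proposition 4.** *Fix $0<\alpha\le1$. Unless P = NP, no polynomial time algorithm returns a feasible assignment of weight at least $\alpha\,\mathrm{OPT}$ on all CMPE instances with $\mathrm{OPT}>0$. This holds even for binary variables with $\mathbf S=\emptyset$ and $k=1$.*

*Proof.* Deciding whether positive integers $a_1,\dots,a_n$ have a subset with sum $T$ is NP-complete (see [10]). For $\mathbf x\in\{0,1\}^n$, set

$$C(\mathbf x)=\sum_j a_jx_j,\qquad q=T,\qquad F(\mathbf x)=C(\mathbf x)-T+1.$$

Both functions are sums of unary potentials. A feasible assignment has positive weight exactly when it selects a subset with sum $T$. If such a subset exists, then $\mathrm{OPT}=1$ and the algorithm must return one. Running it for its polynomial time bound and checking the output decides the question. $\square$

## 5 Conclusion and Future Work

For bounded $k$ and $|\mathbf S|$, the approximation scheme for CMPE follows from the invariant (3) and enumeration of the separator. The error is at most $\epsilon(\mathrm{OPT}-\mathrm{WORST})$ for log-potentials of any sign, and hence at most $\epsilon\,\mathrm{OPT}$ when feasible weights are nonnegative.

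We have not evaluated SWEEP experimentally, and it would be useful to test it inside the local search of [15]. Another direction is an equally short argument for bounded treewidth, where an FPTAS is known for the related quadratic knapsack problem [12].

## Footnotes

¹ He et al. [8] report the worst-case ratio of the algorithm in [7] as $5$, which corresponds to a factor of $1/5$ in our convention. Corollary 2 obtains $4/5$ independently of that algorithm.
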